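# Planar Pose Estimation via UWB Ranges: Finite-Sample Efficiency and Exact Observability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ranges between Ultra-Wideband (UWB) anchors and tags on a robot can determine its planar pose. Jiang et al. showed that one Gauss-Newton step from a $\sqrt n$-consistent estimate lands within $o_p(n^{-1/2})$ of the maximum likelihood (ML) estimate, when all tags range with the same non-collinear anchors. We prove a finite-sample theorem with absolute constants for general sets of anchor–tag links, under independent Gaussian noise of known variances. With lengths scaled to at most one, let $\varepsilon$ be the pooled noise level, $\kappa$ the stability constant of the true pose, and $\ell$ the smaller of the body radius and the shortest range. When $\varepsilon/(\kappa^2\ell)$ is small, a two-step estimator based on a scan of headings is within $O_p(\varepsilon/(\kappa^2\ell))$ Cramér-Rao standard deviations of the global ML estimate. On an explicit family of deployments, no estimator is uniformly efficient unless the worst-case value of this ratio tends to zero. We also characterize the link sets that determine every pose and show that the smallest have five links. On all such sets, two closed-form headings can replace the scan, with a weaker guarantee in terms of conditioning. Under repeated ranging with nonzero ranges, this $O(n)$ estimator is within $O_p(1/n)$ of the ML estimate.

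## I. INTRODUCTION

### A. Background

A robot carrying several UWB tags can obtain its position and heading from ranges to fixed anchors. This is the planar **Rigid Body Localization (RBL)** problem. Its likelihood is nonconvex, so a practical estimator usually computes a rough pose and then refines it.

Jiang et al. [1] justified this scheme. They proved that one Gauss-Newton step from a $\sqrt n$-consistent estimate differs from the ML estimate by $o_p(n^{-1/2})$. Hence their closed-form **GN-ULS** estimator asymptotically attains the Cramér-Rao lower bound (CRLB).

Two questions remain. First, the theorem does not say how many measurements are needed when the body is small, the anchors are almost collinear, or an anchor is close to a tag. Second, GN-ULS needs every tag to range with every anchor, and the anchors to be non-collinear. Blocked links and corridor installations can violate these requirements while leaving the pose determined. We address both questions.

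### B. Related Work on Planar Rigid Body Localization

Estimators for RBL have been built from squared ranges [2], [3] and from semidefinite relaxation [4]. The two-step analysis of [1] follows that of [5] for a single point, and [6] applies the same scheme to the transformation between two robots.

Zhou and Roumeliotis [7] study the algebra of the planar problem, including the recovery of a generic pose from five ranges. We use their linearization by auxiliary variables, but our link counts concern *every* pose. Trawny and Roumeliotis [8] compute global least squares solutions by solving polynomial systems. Palopoli and Fontanelli [9] study global observability for moving vehicles.

Our observability proof borrows two ideas. One is the classical pole of a planar displacement. The other is the odd-degree argument used for phase retrieval in $\mathbb C^3$ by Bandeira et al. [10], who also relate global to infinitesimal injectivity.

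For a fixed smooth model, the $O_p(1/n)$ accuracy of one-step estimators is classical [11], and [12] develops finite-sample likelihood expansions under general regularity conditions. Our concern is the explicit dependence on the deployment, its optimality, and a first step that reaches it. To our knowledge these have not been established for RBL.

### C. Contributions

Under independent Gaussian noise with known variances, we obtain the following results.

- (i) We replace Theorem 1 of [1] by a finite-sample bound that allows missing links, unequal heights and arbitrarily short ranges (Theorem 1).
- (ii) We construct an estimator that is efficient whenever $\varepsilon/(\kappa^2\ell)\to0$, even if the geometry changes with $n$ (Theorem 4). In the worst case over deployments, no estimator can relax this condition (Theorem 5).
- (iii) We characterize the link sets that determine every pose and prove that the minimum number of links is five (Theorem 2). One closed-form $O(n)$ estimator is asymptotically efficient on every such set, at every pose with nonzero ranges (Corollary 1).

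Section II formulates the problem, Section III develops the estimators, and Section IV analyzes their efficiency. Section V discusses examples and Section VI concludes. Proofs are in the appendices.

**Notations:** Points of the plane are complex numbers. Vectors and real-linear maps are bold. A superscript $o$ denotes evaluation at the true pose. The letters $C,c$ denote positive absolute constants that may change from line to line, while numbered constants are fixed. $\Phi$ is the standard normal distribution function.

## II. PLANAR RIGID BODY LOCALIZATION

### A. Range Measurement Model

Measurement $k\in\{1,\dots,n\}$ uses a *link* $(a_k,s_k)$. Here $a_k\in\mathbb C$ is an anchor in the global frame and $s_k\in\mathbb C$ is a tag in the body frame. Their height difference $h_k$ is known. Links may repeat, and any anchor–tag pair may be absent.

Let $\rho=\max_k|s_k|>0$ be the body radius. A pose with heading $\theta$ and translation $t$ is written $\mathbf x=(\rho\theta,t)$, and $z=e^{\mathrm i\theta}$. The difference of two poses is a vector in $\mathbb R^3$, with the angle difference taken in $(-\pi,\pi]$. We observe
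$$d_k=f_k(\mathbf x^o)+r_k,\qquad f_k=\sqrt{q_k},\qquad q_k(\mathbf x)=|a_k-zs_k-t|^2+h_k^2. \tag{1}$$
The link set is *observable* if $\mathbf x\mapsto\mathbf f(\mathbf x)$ is injective on all poses.

### B. Assumptions

The following assumptions hold in all statistical statements.

**Assumption 1.** The $r_k\sim\mathcal N(0,\sigma_k^2)$ are independent, and the $\sigma_k>0$ are known.

**Assumption 2.** The numbers $|a_k|,|s_k|,|h_k|,\sigma_k$ and $|t^o|$ are at most one.

Assumption 2 only fixes the unit of length, and our estimators do not depend on that unit. Define
$$\varepsilon=\Big(\sum_k\sigma_k^{-2}\Big)^{-1/2},\qquad w_k=\frac{\varepsilon^2}{\sigma_k^2},\qquad \langle\mathbf g,\mathbf g'\rangle_w=\sum_kw_kg_kg_k'. \tag{2}$$
The weights sum to one, and $\varepsilon=\sigma/\sqrt n$ for equal variances. The *stability constant* of the true pose is
$$\kappa=\inf_{\mathbf x\ne\mathbf x^o}\frac{\|\mathbf q(\mathbf x)-\mathbf q^o\|_w}{\|\mathbf x-\mathbf x^o\|}. \tag{3}$$

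**Remark 1.** The ratio in (3) is continuous away from $\mathbf x^o$ and diverges as $|t|\to\infty$. Its lower limit at $\mathbf x^o$ is the least singular value of the Jacobian $D\mathbf q^o$ in the weighted norm. Thus $\kappa>0$ exactly when no other pose has the same ranges and $D\mathbf q^o$ is injective.

Put $\ell_k=\min\{\rho,f_k^o\}$ and $\ell=\min_k\ell_k$. We measure nonlinearity at scale $\delta>0$ by
$$\omega(\delta)=\Big(\sum_kw_k\min\{1,\delta/\ell_k\}^2\Big)^{1/2}, \tag{4}$$
where $\delta/0=\infty$. The function $\omega$ is nondecreasing, $\omega(\delta)/\delta$ is nonincreasing, and $\min\{1,\delta/\rho\}\le\omega(\delta)\le\delta/\ell$.

### C. Maximum Likelihood Formulation

An ML estimate is any global solution $\hat{\mathbf x}_{\rm ML}$ of
$$\textbf{(ML)}\qquad\min_{\mathbf x}\ \|\mathbf d-\mathbf f(\mathbf x)\|_w^2. \tag{5}$$
Let $\mathbf J(\mathbf x)$ be the Jacobian of $\mathbf f$, with row $k$ set to zero where $f_k(\mathbf x)=0$. Let $\mathbf W={\rm diag}(w_k)$. For $\kappa>0$, put
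$$\mathbf F=\varepsilon^{-2}\mathbf J^{o\top}\mathbf W\mathbf J^o,\qquad \mathbf u^*=\varepsilon^{-2}\mathbf F^{-1}\mathbf J^{o\top}\mathbf W\mathbf r\sim\mathcal N(\mathbf 0,\mathbf F^{-1}). \tag{6}$$
When $\ell>0$, $\mathbf F$ is the Fisher information and $\mathbf F^{-1}$ is the CRLB. The norm $\|\mathbf u\|_{\mathbf F}=(\mathbf u^\top\mathbf F\mathbf u)^{1/2}$ therefore counts Cramér-Rao standard deviations. An estimator is *efficient* along a sequence of problems if $\mathbf F^{1/2}(\hat{\mathbf x}-\mathbf x^o)$ converges in distribution to $\mathcal N(\mathbf 0,\mathbf I)$.

The Gauss-Newton step from $\hat{\mathbf x}$ is
$$\hat{\mathbf x}_{\rm GN}=\hat{\mathbf x}+\arg\min_{\mathbf v}\|\mathbf d-\mathbf f(\hat{\mathbf x})-\mathbf J(\hat{\mathbf x})\mathbf v\|_w. \tag{7}$$
In every linear least squares problem, ties are broken by minimum norm.

### D. Squared Least Squares Formulation

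Let $y_k=d_k^2-\sigma_k^2$ and $p_k=|a_k|^2+|s_k|^2+h_k^2$. The **SLS** cost is $\|\mathbf y-\mathbf q(\mathbf x)\|_w^2$. Expanding (1) gives
$$\begin{aligned}\mathbf q(\mathbf x)&=\mathbf p+\mathbf A(z,t,\bar zt,|t|^2),\\ [\mathbf A(\zeta,\alpha,\beta,\gamma)]_k&=\gamma-2{\rm Re}(\bar a_k\alpha)+2{\rm Re}(\bar s_k\beta)-2{\rm Re}(\bar a_ks_k\zeta).\end{aligned} \tag{8}$$
The map $\mathbf A:\mathbb C^3\times\mathbb R\to\mathbb R^n$ is a real $n\times7$ matrix. We do not assume that it has full rank.

## III. AN EFFICIENT PLANAR POSE ESTIMATOR

Our estimators rest on the following bound for the refinement step.

**Theorem 1.** There are absolute constants $C_0,c_0>0$ with the following property. Suppose that $\kappa>0$, $\tau\ge1$, and $\delta$ satisfies
$$\delta\ge C_0\varepsilon\sqrt\tau/\kappa,\qquad\omega(\delta)\le c_0\kappa. \tag{9}$$
Then, with probability at least $1-Ce^{-\tau}$, for all starting points with $\|\hat{\mathbf x}-\mathbf x^o\|\le\delta$ and all ML estimates,
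$$\|\hat{\mathbf x}_{\rm GN}-\hat{\mathbf x}_{\rm ML}\|_{\mathbf F}+\|\hat{\mathbf x}_{\rm GN}-\mathbf x^o-\mathbf u^*\|_{\mathbf F}\le C\,\frac{\delta\,\omega(\delta)}{\varepsilon}. \tag{10}$$
On the same event, $\|\hat{\mathbf x}_{\rm GN}-\hat{\mathbf x}_{\rm ML}\|\le C\delta\,\omega(\delta)/\kappa$.

Appendix B contains the proof.

**Remark 2.** The event is uniform over starting points, so both steps may use the same data. It remains to find a starting point when $\mathbf A$ is rank deficient. We list candidate headings and then complete each one to a pose.

### A. Candidate Headings

Let $\mathbf B\zeta$ be the residual of $\mathbf A(\zeta,0,0,0)$ after weighted projection onto $V_0=\{\mathbf A(0,\alpha,\beta,\gamma)\}$. Define
$$\lambda=\rho^{-1}\max_{|\zeta|=1}\|\mathbf B\zeta\|_w\le2. \tag{11}$$
If $\lambda>0$, one component of $z$ is an affine function of the noiseless squared ranges. The next theorem shows that observability alone guarantees this.

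**Theorem 2.**

(i) A link set is observable if and only if neither of the following holds.

- **(T)** For some $|z|=1$, the points $a_k-zs_k$ are collinear.
- **(R)** For some $|\zeta|=1$ and $P,Q\in\mathbb C$, we have ${\rm Re}\big(\zeta\,\overline{(a_k-P)}(s_k-Q)\big)=0$ for all $k$.

(ii) An observable link set has $\lambda>0$, and it has $\kappa>0$ at every pose.

(iii) The minimum number of distinct links in an observable set is five. With respect to Lebesgue measure on the link coordinates, almost every set of five links is unobservable and almost every set of six is observable.

Appendix A contains the proof.

When $\lambda>0$, let $\zeta_1$ attain (11). It is an eigenvector of a $2\times2$ matrix. Our first list is
$$\Theta_{\rm 2H}=\{\arg\zeta_1\pm\arccos\hat c\},\qquad \hat c=\frac{\langle\mathbf B\zeta_1,\mathbf y-\mathbf p\rangle_w}{\lambda^2\rho^2}\ \text{ clipped to }[-1,1]. \tag{12}$$
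Our second list, $\Theta_{\rm Scan}$, consists of $\lceil\pi\rho/\varepsilon\rceil$ equally spaced headings and needs no condition on $\lambda$.

### B. From Headings to a Pose Estimate

For each listed heading $\theta$, solve the linear problem
$$\min_{t\in\mathbb C,\ \gamma\in\mathbb R}\|\mathbf y-\mathbf p-\mathbf A(z,t,\bar zt,\gamma)\|_w. \tag{13}$$
Denote its translation by $t_0$ and set $\mathbf x_0=(\rho\theta,t_0)$. Then take one Gauss-Newton step on the SLS cost:
$$\mathbf x_1=\mathbf x_0+\arg\min_{\mathbf v}\|\mathbf y-\mathbf q(\mathbf x_0)-D\mathbf q(\mathbf x_0)\mathbf v\|_w. \tag{14}$$
The first-step estimate $\hat{\mathbf x}$ is the candidate $\mathbf x_1$ with the least SLS cost. To treat both lists together, write
$$K=\kappa\ \text{ for }\Theta_{\rm Scan},\qquad K=\lambda\kappa^3\ \text{ for }\Theta_{\rm 2H}. \tag{15}$$

**Theorem 3.** If $K>0$, $\tau\ge1$ and $\varepsilon\tau\le c\kappa K\rho$, then $\|\hat{\mathbf x}-\mathbf x^o\|\le C\varepsilon\tau/K$ with probability at least $1-Ce^{-\tau}$.

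Appendix C contains the proof. Algorithm 1 collects the steps.

> **Algorithm 1** (GN-2H and GN-Scan)
>
> **Input:** $d_k,\sigma_k,a_k,s_k,h_k$. **Output:** $\hat{\mathbf x}_{\rm GN}$.
> 1. Accumulate $\mathbf A^\top\mathbf W\mathbf A$ and $\mathbf A^\top\mathbf W(\mathbf y-\mathbf p)$.
> 2. Form $\Theta_{\rm 2H}$ for **GN-2H**, or $\Theta_{\rm Scan}$ for **GN-Scan**.
> 3. Apply (13) and (14) to each heading, and keep the pose of least SLS cost.
> 4. Apply (7) once.

Steps 2 and 3 work from the accumulated sums, at constant cost per heading. Hence GN-2H is in closed form and takes $O(n)$ operations. GN-Scan takes $O(n+\rho/\varepsilon)$ operations, which is $O(n)$ when the variances are bounded below.

## IV. STATISTICAL EFFICIENCY ANALYSIS

### A. Upper Bounds

**Theorem 4.** Let $\hat{\mathbf x}_{\rm GN}$ be the output of Algorithm 1. Suppose that $K>0$ and $\tau\ge1$.

(i) Put $\delta=C_1\varepsilon\tau/K$, where $C_1$ is a sufficiently large absolute constant. If $\omega(\delta)\le c_0\kappa$, then (10) holds with probability at least $1-Ce^{-\tau}$.

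(ii) Suppose that $\ell>0$ and put $\Gamma=\varepsilon/(K^2\ell)$. If $\tau\Gamma\le c$, then with probability at least $1-Ce^{-\tau}$,
$$\|\hat{\mathbf x}_{\rm GN}-\hat{\mathbf x}_{\rm ML}\|_{\mathbf F}+\|\hat{\mathbf x}_{\rm GN}-\mathbf x^o-\mathbf u^*\|_{\mathbf F}\le C\tau^2\Gamma. \tag{16}$$
Moreover, for any value of $\Gamma$, every convex Borel set $S\subset\mathbb R^3$ satisfies
$$\big|\mathbb P\{\mathbf F^{1/2}(\hat{\mathbf x}_{\rm GN}-\mathbf x^o)\in S\}-\mathcal N(\mathbf 0,\mathbf I)(S)\big|\le C\Gamma\log^2(e+1/\Gamma). \tag{17}$$

For equal variances, GN-Scan is therefore efficient along any sequence of deployments with $n\kappa^4\ell^2/\sigma^2\to\infty$. This also covers a fixed $n$ with vanishing noise.

**Corollary 1.**

(i) Repeat a fixed observable link set with fixed variances. At every pose with nonzero ranges, GN-2H is efficient and $\hat{\mathbf x}_{\rm GN}-\hat{\mathbf x}_{\rm ML}=O_p(1/n)$. GN-Scan has the same properties on any fixed link set, at every pose with $\kappa>0$ and nonzero ranges.

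(ii) As in [1], let two or more fixed distinct tags range with all anchors, whose sample distribution converges to a measure $\mu$ that is not carried by a line. Let the variances be bounded below. Start (7) from either of our first steps, or from any $\sqrt n$-consistent estimate. Then
$$\hat{\mathbf x}_{\rm GN}-\hat{\mathbf x}_{\rm ML}=\begin{cases}o_p(n^{-1/2})&\text{if $\mu$ has no atom at a true tag position},\\ O_p(\sqrt{\log n}/n)&\text{if the anchors are i.i.d. with bounded density},\\ O_p(1/n)&\text{if the ranges are bounded away from zero}.\end{cases}$$
In each case $\hat{\mathbf x}_{\rm GN}$ is efficient. For random anchors, Assumption 1 is understood conditionally on them.

Appendix D proves both results.

**Remark 3.** The first case of (ii) recovers Theorems 1 and 4 of [1]. Bounded anchors, comparable variances and differentiability at the true tag positions are implicit in the proofs there.

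### B. Lower Bounds

We now show that $\kappa>0$ is necessary and that the scale $\kappa^2\ell$ cannot be enlarged in general.

For $0<b\le1/2$ and $0<\rho\le1/4$, let $\mathcal D(b,\rho)$ have anchors $-1,\ 1,\ 3/4+\mathrm ib$ and tags $\pm\rho$, all at one height. Each of the six links is measured equally often, with a common variance. These anchors are non-collinear and no link is missing.

Consider the poses with $t=0$, and let $\varsigma_\theta^2=[\mathbf F^{-1}]_{11}/\rho^2$ be the CRLB for the heading. We measure an estimator's departure from uniform efficiency by
$$\mathcal E=\sup_\theta\ \sup_{v\in\mathbb R}\big|\mathbb P_\theta\{(\hat\theta-\theta)/\varsigma_\theta\le v\}-\Phi(v)\big|.$$

**Theorem 5.**

(i) Repeat a fixed link set with fixed variances, and suppose that $\ell>0$ and $\kappa=0$. For every $M>0$ there are poses $\mathbf x_n$ such that every estimator has error at least $M\varepsilon$, with probability at least $1/2-o(1)$, at one of $\mathbf x^o$ and $\mathbf x_n$.

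(ii) On $\mathcal D(b,\rho)$, the poses with $t=0$ have $\ell=\rho$ and $cb\le\inf_\theta\kappa\le2b$. For every $\Gamma_0>0$ there is $p(\Gamma_0)>0$ such that $\varepsilon\ge\Gamma_0b^2\rho$ implies $\mathcal E\ge p(\Gamma_0)$ for every estimator.

Consequently, along any sequence of these deployments, some estimator achieves $\mathcal E\to0$ if and only if $\varepsilon/(b^2\rho)\to0$. In that case GN-Scan does.

Appendix E contains the proof.

## V. EXAMPLES AND DISCUSSIONS

**Example 1 (two anchors).** Let two distinct anchors range with three non-collinear tags. Trilateration locates both anchors in the body frame, which fixes the pose. So three non-collinear anchors are not necessary, contrary to Appendix A of [1]. The reflection used there reverses the orientation of the tag triangle and is not a pose of the body. The design matrix of GN-ULS is rank deficient here, whereas Corollary 1(i) applies to GN-2H.

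**Example 2 (five links).** The links
$$\Big(\frac{1\pm\mathrm i}2,\ \frac12\Big),\qquad\Big(\frac{-1\pm\mathrm i}2,\ -\frac12\Big),\qquad\Big(\frac14,\ 1\Big)$$
are observable, as Appendix A verifies. No tag sees three anchors, and the unconstrained linear system (8) does not determine $z$. Corollary 1(i) again applies to GN-2H.

**Example 3 (a corridor).** On $\mathcal D(b,\rho)$ we have $\varsigma_\theta\le C\varepsilon/(b\rho)$, by (21) below. Suppose that $b^2\rho\le\varepsilon\ll b\rho$. The CRLB then predicts an accurate heading, yet no estimator has approximately the predicted Gaussian error at all headings. A small CRLB alone does not justify using this Gaussian model in sensor fusion. A small $\Gamma$ does, by (17).

## VI. CONCLUSION AND FUTURE WORK

For Gaussian ranges with known variances, we bounded the distance between one Gauss-Newton step and the global ML estimate in finite samples. GN-Scan is efficient when $\varepsilon/(\kappa^2\ell)\to0$, and this condition is optimal in the worst case. The closed-form GN-2H covers every fixed observable link set at poses with nonzero ranges.

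We do not claim that the condition is necessary for each individual deployment, and our bound for GN-2H does not reach it. A closed-form estimator that does, and an experimental evaluation, are left for future work.

## APPENDIX A: OBSERVABILITY ANALYSIS

This appendix proves Theorem 2.

**Part (i).** A pose that maps the body point $Q$ to the global point $P$ has
$$q_k=|a_k-P|^2+|s_k-Q|^2+h_k^2-2{\rm Re}\big(z\overline{(a_k-P)}(s_k-Q)\big). \tag{18}$$
Under (R), the two such poses with $z=\pm\zeta$ have the same ranges. Under (T), a translation off the line and its mirror image have the same ranges at the given heading.

Conversely, let $(z,t)\ne(z',t')$ have the same ranges. If $z=z'$, every $a_k-zs_k$ lies on the perpendicular bisector of $t$ and $t'$, which is (T). Otherwise both poses map $Q=(t'-t)/(z-z')$ to one point $P$. Then (18) gives (R) with $\zeta=(z-z')/|z-z'|$.

**The conditions in terms of ${\rm Null}(\mathbf A)$.** For $\mathbf m=(\zeta,\alpha,\beta,\gamma)$, define the cubic form
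$$\Delta(\mathbf m)=\gamma|\zeta|^2-2{\rm Re}(\zeta\bar\alpha\beta).$$
If $|\zeta|=1$, put $P=\zeta\beta$ and $Q=-\bar\zeta\alpha$. Expansion gives
$$[\mathbf A\mathbf m]_k=\Delta(\mathbf m)-2{\rm Re}\big(\zeta\overline{(a_k-P)}(s_k-Q)\big). \tag{19}$$
Thus (R) holds exactly when some null vector has $\zeta\ne0$ and $\Delta=0$. Also,
$$[\mathbf A(0,\alpha,\bar z\alpha,\gamma)]_k=\gamma-2{\rm Re}\big(\overline{(a_k-zs_k)}\alpha\big).$$
Thus (T) holds exactly when some null vector has $\zeta=0$ and $|\alpha|=|\beta|\ne0$.

**Part (ii).** We have $\lambda=0$ exactly when every $\zeta\in\mathbb C$ is the first component of a null vector. In that case choose such a vector $\mathbf m(\zeta)$ real-linearly in $\zeta$. The function $\Delta(\mathbf m(\zeta))$ is continuous and odd on the unit circle, so it has a zero. This gives (R). Hence observability implies $\lambda>0$.

Next suppose that $D\mathbf q(\mathbf x)\mathbf u=\mathbf 0$ with $\mathbf u\ne\mathbf 0$. If $\mathbf u$ is a pure translation, all $a_k-zs_k-t$ are perpendicular to it, which gives (T). Otherwise $\mathbf u$ is the velocity of a rotation about some point $P$. Differentiating (18) in the heading then gives (R) with $\zeta=\mathrm iz$. So observability makes $D\mathbf q$ injective everywhere, and Remark 1 yields $\kappa>0$.

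**Part (iii): four links never suffice.** Suppose that an observable set has at most four distinct links. Then $N={\rm Null}(\mathbf A)$ has dimension at least three. Since $\lambda>0$, its subspace $N_0=\{\mathbf m\in N:\zeta=0\}$ has dimension at least two.

A nonzero element of $N_0$ has $(\alpha,\beta)\ne(0,0)$, and hence $|\alpha|\ne|\beta|$ because (T) fails. The set $N_0\setminus\{\mathbf 0\}$ is connected, so $|\alpha|-|\beta|$ has constant sign on it.

Suppose that the sign is positive. Then $\mathbf m\mapsto\alpha$ is injective on $N_0$, so $\dim N_0=2$ and this map is onto $\mathbb C$. As $\dim N\ge3$, there is a null vector with $|\zeta|=1$. Adding an element of $N_0$, we can arrange that $Q=s_1$. Row $1$ of (19) then gives $\Delta=0$, so (R) holds, a contradiction. If the sign is negative, we arrange $P=a_1$ in the same way.

**Five links can suffice.** In Example 2, each $s_k$ is real and $s_k{\rm Re}\,a_k=1/4$. Suppose that
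$$e_0+e_1{\rm Re}\,a_k+e_2s_k+(e_3+e_4s_k){\rm Im}\,a_k=0\quad\text{for all }k.$$
Subtracting within the two conjugate pairs gives $e_3=e_4=0$. Then $e_2s^2+e_0s+e_1/4$ has three distinct roots, so the other coefficients vanish too. Thus $\mathbf A$ has rank five, and its null space is
$$\{(v,0,\mathrm iv',v/2):v,v'\in\mathbb R\}.$$
On this space $\Delta=v^3/2$ and $\alpha=0$, which excludes both (R) and (T).

**Generic link sets.** For almost every five links, the points $(a_k,s_k)\in\mathbb R^4$ are affinely independent. Then $V_0=\mathbb R^5$ and $\lambda=0$, so the set is unobservable.

For six links, the signed $6\times6$ minors of $\mathbf A$ form a null vector $\mathbf m$, and $\Delta(\mathbf m)$ is a polynomial in the link coordinates. Where it is nonzero, $\mathbf m$ spans the null space and neither (R) nor (T) holds. Adding the link $(\mathrm i/2,\mathrm i/2)$ to Example 2 leaves the null space spanned by $(1,0,0,1/2)$. So the polynomial is not identically zero, and its zero set has measure zero. ∎

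## APPENDIX B: PROOF OF THEOREM 1

Throughout, $\mathbf u=\mathbf x-\mathbf x^o$. The unnumbered constants do not depend on $C_0$ or $c_0$. We take $C_0\ge1$ large and $c_0$ small.

**Step 1: deterministic bounds.** The vector $\mathbf n_k=(a_k-zs_k-t,h_k)\in\mathbb R^3$ satisfies $\|D\mathbf n_k\|\le\sqrt2$ and $\|D\mathbf n_k(\mathbf x)-D\mathbf n_k^o\|\le\|\mathbf u\|/\rho$. Row $k$ of $\mathbf J$ is $\mathbf J_k=\mathbf n_k^\top D\mathbf n_k/\|\mathbf n_k\|$.

The normalizations of $\mathbf n_k$ and $\mathbf n_k^o$ differ by at most $2\|\mathbf n_k-\mathbf n_k^o\|/f_k^o$. This remains true when the zero vector is normalized to zero. Therefore
$$\|\mathbf J_k(\mathbf x)-\mathbf J_k^o\|\le C\min\{1,\|\mathbf u\|/\ell_k\}. \tag{20}$$

Along a segment, $f_k$ is Lipschitz and its derivative vanishes almost everywhere on its zero set. Hence the linearization error satisfies
$$\mathbf e(\mathbf u):=\mathbf f(\mathbf x)-\mathbf f^o-\mathbf J^o\mathbf u=\int_0^1\big(\mathbf J(\mathbf x^o+\psi\mathbf u)-\mathbf J^o\big)\mathbf u\,d\psi .$$
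In particular, $\|\mathbf e(\mathbf u)\|_w\le C\|\mathbf u\|\,\omega(\|\mathbf u\|)$.

We also have
$$\|\mathbf J^o\mathbf v\|_w\ge\kappa\|\mathbf v\|/8,\qquad\kappa\le C,\qquad\|\mathbf f(\mathbf x)-\mathbf f^o\|_w\ge c\kappa\|\mathbf u\|. \tag{21}$$
The first two bounds follow from $D\mathbf q^o=2\,{\rm diag}(\mathbf f^o)\mathbf J^o$ and $f_k^o\le4$. For the third, if $|t|\le10$, divide $q_k-q_k^o$ by $f_k+f_k^o\le17$. If $|t|>10$, use $f_k-f_k^o\ge|t|-6\ge c\|\mathbf u\|$.

**Step 2: the noise event.** From now on write $\omega=\omega(\delta)$.

**Lemma 1.** With probability at least $1-Ce^{-\tau}$, we have $\|\mathbf J^o\mathbf u^*\|_w\le C\varepsilon\sqrt\tau$ and, for all $\mathbf x$,
$$\|(\mathbf J(\mathbf x)-\mathbf J^o)^\top\mathbf W\mathbf r\|\le C\varepsilon\sqrt\tau\,\omega\max\{1,\|\mathbf u\|/\delta\}.$$

*Proof.* The first claim holds because $\|\mathbf J^o\mathbf u^*\|_w^2/\varepsilon^2$ has the $\chi^2_3$ distribution.

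For the second, fix one of the three columns. Let $\mathcal G\subset\mathbb R^n$ be the set of values of that column of $(\mathbf J(\mathbf x)-\mathbf J^o)/\max\{1,\|\mathbf u\|/\delta\}$. It contains zero. By (20), its elements satisfy $|g_k|\le G_k:=C\min\{1,\delta/\ell_k\}$, and $\|\mathbf G\|_w=C\omega$.

Each $g_k$ is the value at $(a_k,s_k,h_k)$ of a function given by one fixed semialgebraic formula. Its parameters are $z,t,z^o,t^o,\rho$ and the scalar normalizing factor. A semialgebraic family of sets has finite VC dimension [13, Ch. 5]. So the subgraphs of these functions have VC dimension bounded by an absolute constant.

For such a class, [14, Theorem 2.6.7] gives a cover by $(C/v)^C$ balls of radius $v$ times the norm of the envelope. This holds for every $0<v<1$ and in $L^2$ of every probability measure. We use the measure with weights $w_k$.

The process $\langle\mathbf g,\mathbf r\rangle_w$ is centered Gaussian, and its increments have standard deviation $\varepsilon\|\mathbf g-\mathbf g'\|_w$. Dudley's tail bound [15, Theorem 8.1.6] therefore gives, with probability at least $1-2e^{-\tau}$,
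$$\sup_{\mathcal G}|\langle\mathbf g,\mathbf r\rangle_w|\le C\varepsilon\|\mathbf G\|_w\Big(\int_0^1\sqrt{\log(C/v)}\,dv+\sqrt\tau\Big)\le C\varepsilon\omega\sqrt\tau .$$
A union bound over the columns finishes the proof. ∎

We work on this event. By (9) and (21), $\|\mathbf u^*\|\le\delta$. Since $\min\{1,\delta/\rho\}\le\omega\le c_0\kappa<1$, we have
$$\delta\le c_0\kappa\rho. \tag{22}$$
Thus no angle wraps around in differences of poses within $2\delta$ of $\mathbf x^o$.

**Step 3: every ML estimate lies within $\delta$ of $\mathbf x^o$.** Suppose that a minimizer has $\|\mathbf u\|\ge\delta$, and put $R=\|\mathbf f(\mathbf x)-\mathbf f^o\|_w$. Comparing its cost with that of $\mathbf x^o$ gives
$$R^2\le2\langle\mathbf r,\mathbf J^o\mathbf u\rangle_w+2\langle\mathbf r,\mathbf e(\mathbf u)\rangle_w.$$
The vector $\mathbf J^o\mathbf u^*$ is the projection of $\mathbf r$ onto the range of $\mathbf J^o$. So the first inner product is at most $C\varepsilon\sqrt\tau(R+\|\mathbf e(\mathbf u)\|_w)$. Here $\|\mathbf e(\mathbf u)\|_w\le C\omega\|\mathbf u\|^2/\delta$, because $\omega(\|\mathbf u\|)\le\omega\|\mathbf u\|/\delta$.

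By Lemma 1 and the integral formula for $\mathbf e$, the second inner product is at most $C\varepsilon\sqrt\tau\,\omega\|\mathbf u\|^2/\delta$. Using (9) and then (21),
$$R^2\le C\varepsilon\sqrt\tau R+Cc_0\kappa^2\|\mathbf u\|^2\le C\varepsilon\sqrt\tau R+R^2/2.$$
Hence $c\kappa\|\mathbf u\|\le R\le C\varepsilon\sqrt\tau\le C\kappa\delta/C_0$. For large $C_0$ this contradicts $\|\mathbf u\|\ge\delta$.

**Step 4: a uniform approximation of the normal equations.** Let $\|\mathbf u\|\le\delta$ and $\mathbf J=\mathbf J(\mathbf x)$. By (9), (20) and (21),
$$\|(\mathbf J-\mathbf J^o)\mathbf v\|_w\le C\omega\|\mathbf v\|\le\tfrac12\|\mathbf J^o\mathbf v\|_w. \tag{23}$$
We claim that, for every $\mathbf v$,
$$\big|\langle\mathbf J\mathbf v,\ \mathbf d-\mathbf f(\mathbf x)-\mathbf J(\mathbf u^*-\mathbf u)\rangle_w\big|\le C\delta\omega\|\mathbf J^o\mathbf v\|_w. \tag{24}$$
The second argument of this inner product equals
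$$(\mathbf r-\mathbf J^o\mathbf u^*)-\mathbf e(\mathbf u)+(\mathbf J-\mathbf J^o)(\mathbf u-\mathbf u^*).$$
The last two terms have norm at most $C\delta\omega$. The first term is orthogonal to $\mathbf J^o\mathbf v$, so it contributes $\langle(\mathbf J-\mathbf J^o)\mathbf v,\mathbf r-\mathbf J^o\mathbf u^*\rangle_w$. By Lemma 1 and (23), this is at most $C\varepsilon\sqrt\tau\,\omega\|\mathbf v\|$ in absolute value. By (9) and (21), that is at most $C\delta\omega\|\mathbf J^o\mathbf v\|_w$. This proves (24).

**Step 5: the Gauss-Newton estimate.** Take $\mathbf x=\hat{\mathbf x}$. By (23), $\mathbf J$ is injective. Let $\mathbf u_{\rm GN}$ be $\mathbf u$ plus the increment in (7). The normal equations of (7) and the bound (24) give
$$|\langle\mathbf J\mathbf v,\mathbf J(\mathbf u_{\rm GN}-\mathbf u^*)\rangle_w|\le C\delta\omega\|\mathbf J^o\mathbf v\|_w.$$
Choose $\mathbf v=\mathbf u_{\rm GN}-\mathbf u^*$ and use (23). We obtain $\|\mathbf J^o(\mathbf u_{\rm GN}-\mathbf u^*)\|_w\le C\delta\omega$. In particular, $\|\mathbf u_{\rm GN}\|\le2\delta$ for small $c_0$.

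**Step 6: the ML estimate.** The cost need not be differentiable at its minimizer, so we compare its values. Put $\mathbf v=\hat{\mathbf x}_{\rm ML}-\mathbf x^o-\mathbf u^*$ and
$$L(\psi)=\tfrac12\|\mathbf d-\mathbf f(\mathbf x^o+\mathbf u^*+\psi\mathbf v)\|_w^2,\qquad0\le\psi\le1.$$
By Step 3 this segment stays within $\delta$ of $\mathbf x^o$. The function $L$ is Lipschitz, and (23) and (24) give, almost everywhere,
$$L'(\psi)\ge\|\mathbf J^o\mathbf v\|_w\big(\psi\|\mathbf J^o\mathbf v\|_w/4-C\delta\omega\big).$$
If $\|\mathbf J^o\mathbf v\|_w>8C\delta\omega$, then $L(1)>L(1/2)$, contradicting optimality.

Since $\|\mathbf v\|_{\mathbf F}=\|\mathbf J^o\mathbf v\|_w/\varepsilon$, Steps 5 and 6 prove (10). The Euclidean bound follows from (21). ∎

## APPENDIX C: PROOF OF THEOREM 3

Write $\mathbf y=\mathbf q^o+\boldsymbol\xi$, where $\xi_k=2f_k^or_k+r_k^2-\sigma_k^2$. Let $\boldsymbol\Pi$ be the weighted projection onto the range $V$ of $\mathbf A$, and put $\nu=\|\boldsymbol\Pi\boldsymbol\xi\|_w$.

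**Lemma 2.** With probability at least $1-Ce^{-\tau}$, we have $\nu\le C\varepsilon\tau$.

*Proof.* Write $r_k=\sigma_kg_k$ with $g_k$ standard normal. If $\|\mathbf v\|_w=1$, then
$$\langle\mathbf v,\boldsymbol\xi\rangle_w=2\varepsilon\sum_k\sqrt{w_k}\,v_kf_k^og_k+\sum_k\varepsilon^2v_k(g_k^2-1).$$
The first term is Gaussian with variance at most $64\varepsilon^2$. The coefficients of the second satisfy $\sum_k\varepsilon^4v_k^2=\varepsilon^2\sum_kw_k\sigma_k^2v_k^2\le\varepsilon^2$. By Bernstein's inequality [15, Theorem 2.8.2], the second term is at most $C\varepsilon\tau$ in absolute value with probability at least $1-2e^{-\tau}$. Apply these bounds to an orthonormal basis of $V$, which has at most seven elements. ∎

**Lemma 3.** Let $\kappa>0$. Suppose that a listed heading satisfies $\rho|\theta-\theta^o|\le\eta$, where $\eta+\nu\le c_1\kappa^2\rho$ and $c_1$ is a small absolute constant. Then
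$$\|\hat{\mathbf x}-\mathbf x^o\|\le\frac{3\nu}\kappa+\frac{C(\eta+\nu)^2}{\kappa^3\rho}.$$

*Proof.* Put $\mathbf L_z(\alpha,\gamma)=\mathbf A(0,\alpha,\bar z\alpha,\gamma)$. We first show that
$$\|\mathbf L_{z^o}(\alpha,\gamma)\|_w\ge\kappa|\alpha|. \tag{25}$$
For $\alpha\ne0$, let $\psi=(\gamma-2{\rm Re}(\overline{t^o}\alpha))/|\alpha|^2$ and $t=t^o+\psi\alpha$. Then $|t|^2-|t^o|^2=\psi\gamma$, so
$$\mathbf q(\rho\theta^o,t)-\mathbf q^o=\psi\mathbf L_{z^o}(\alpha,\gamma).$$
Now (3) gives (25) when $\psi\ne0$, and continuity in $\gamma$ gives it when $\psi=0$. For the listed heading it follows that $\|\mathbf L_z(\alpha,\gamma)\|_w\ge(\kappa-2\eta)|\alpha|\ge\kappa|\alpha|/2$.

*The linear step.* Let $(t_0,\gamma_0)$ solve (13). Then $\mathbf L_z(t_0-t^o,\gamma_0-|t^o|^2)$ is the projection of $\boldsymbol\xi+\mathbf q^o-\mathbf q(\rho\theta,t^o)$ onto the range of $\mathbf L_z$, which lies in $V$. Its norm is at most $\nu+C\eta$. Therefore
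$$\|\mathbf x_0-\mathbf x^o\|\le\delta_0:=C(\eta+\nu)/\kappa\le Cc_1\kappa\rho.$$

*The SLS step.* Within distance one of $\mathbf x^o$, the second derivatives of $q_k$ are bounded by $C/\rho$. For small $c_1$ this gives $\|D\mathbf q(\mathbf x_0)\mathbf v\|_w\ge\kappa\|\mathbf v\|/2$.

By (14), $D\mathbf q(\mathbf x_0)(\mathbf x_1-\mathbf x^o)$ is the projection, onto a subspace of $V$, of $\boldsymbol\xi$ plus a Taylor remainder of norm at most $C\delta_0^2/\rho$. Its norm is thus at most $\nu+C\delta_0^2/\rho$. Hence $\|\mathbf x_1-\mathbf x^o\|\le C\delta_0$. Expanding $\mathbf q(\mathbf x_1)$ and $\mathbf q^o$ about $\mathbf x_0$ now gives
$$\|\mathbf q(\mathbf x_1)-\mathbf q^o\|_w\le\nu+C\delta_0^2/\rho.$$

*The selection.* Since $\mathbf q(\mathbf x)-\mathbf q^o\in V$, the SLS cost equals $\|\boldsymbol\Pi\boldsymbol\xi-(\mathbf q(\mathbf x)-\mathbf q^o)\|_w^2$ plus a constant. The selected pose therefore satisfies
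$$\|\mathbf q(\hat{\mathbf x})-\mathbf q^o\|_w\le\|\mathbf q(\mathbf x_1)-\mathbf q^o\|_w+2\nu.$$
Applying (3) proves the lemma. ∎

We now work on the event of Lemma 2. For $\Theta_{\rm Scan}$ we may take $\eta=\varepsilon$. If $\varepsilon\tau\le c\kappa^2\rho$, Lemma 3 applies and bounds the error by $C\varepsilon\tau/\kappa$.

For $\Theta_{\rm 2H}$, the vector $\mathbf B\zeta_1$ lies in $V$ and is orthogonal to $V_0$. It is also orthogonal to $\mathbf B(\mathrm i\zeta_1)$, because $\zeta_1$ is a singular vector. By (8),
$$\langle\mathbf B\zeta_1,\mathbf q^o-\mathbf p\rangle_w=\lambda^2\rho^2\cos(\theta^o-\arg\zeta_1).$$
Thus $\hat c$ estimates this cosine with error at most $\nu/(\lambda\rho)$. Since $\arccos$ is Hölder continuous with exponent $1/2$, we may take $\eta=C\sqrt{\rho\varepsilon\tau/\lambda}$.

Suppose that $\varepsilon\tau\le c\lambda\kappa^4\rho$. As $\lambda$ and $\kappa$ are bounded above, we get $\nu\le C\eta$ and $\eta+\nu\le c_1\kappa^2\rho$. Lemma 3 then bounds the error by $C\varepsilon\tau/(\lambda\kappa^3)$. ∎

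## APPENDIX D: PROOFS OF THEOREM 4 AND COROLLARY 1

**Theorem 4(i).** Since $K\le C\kappa$, a large $C_1$ ensures the first condition of (9). By (22), $\varepsilon\tau\le(c_0/C_1)\kappa K\rho$. So Theorem 3 places $\hat{\mathbf x}$ within $\delta$ of $\mathbf x^o$, and Theorem 1 applies.

**Theorem 4(ii).** We have $\omega(\delta)\le\delta/\ell=C_1\tau\Gamma K$. This is at most $c_0\kappa$ when $\tau\Gamma\le c$, and substituting it into (10) gives (16).

For (17), take $\tau=\log(e+1/\Gamma)$. If $\tau\Gamma>c$, the claim holds after enlarging $C$. Otherwise $\mathbf F^{1/2}(\hat{\mathbf x}_{\rm GN}-\mathbf x^o)$ is within $C\tau^2\Gamma$ of the standard normal vector $\mathbf F^{1/2}\mathbf u^*$, except with probability at most $C\Gamma$. The $v$-neighborhood of the boundary of a convex set in $\mathbb R^3$ has standard normal measure at most $Cv$ [16, Sec. 3]. This proves (17). ∎

**Corollary 1.** Constants in this proof may depend on the deployment. In both parts $\varepsilon$ has order $n^{-1/2}$.

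In (i), repetition leaves $\kappa,\lambda$ and $\ell$ unchanged. The claims follow from Theorem 2(ii), Theorem 4(ii) and (21).

In (ii), the weights are comparable to $1/n$, and the least eigenvalue of the anchors' sample covariance is eventually bounded below. We check that $\kappa$ and $\lambda$ are bounded below as well.

If a tag is displaced by $v\in\mathbb C$, its squared range to an anchor $a$ changes by $-2{\rm Re}(\bar av)$ plus a term independent of $a$. The mean square change is therefore at least $c|v|^2$. The displacements of two distinct tags control $\|\mathbf x-\mathbf x^o\|$, so $\kappa\ge c$.

Centering over both anchors and tags is an orthogonal projection for uniform weights, and it annihilates $V_0$. It maps $\mathbf A(\zeta,0,0,0)$ to the same expression in the centered anchors and tags. For $|\zeta|=1$, that expression has mean square at least $c$. Hence $\lambda\ge c$.

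By Theorem 3, both of our first steps are $\sqrt n$-consistent. Apply Theorem 1 with $\delta=M/\sqrt n$, where $\tau$ and then $M$ are large and fixed. It remains to bound $\omega(\delta)$ in the three cases.

- For fixed $0<v<\rho$, $\omega(\delta)^2$ is at most $(\delta/v)^2$ plus the total weight of the links with $f_k^o\le v$. By weak convergence, the upper limit of that weight is at most $C$ times the $\mu$-mass of the closed $v$-discs around the tags. Without atoms at the tags, letting $v\to0$ gives $\omega(\delta)\to0$.
- For a bounded density, $\mathbb E\,\omega(\delta)^2\le C\delta^2+C\int_0^4\min\{1,\delta^2/v^2\}\,v\,dv\le C\delta^2\log(1/\delta)$. Markov's inequality gives $\omega(\delta)=O_p(\sqrt{(\log n)/n})$, and we apply Theorem 1 conditionally on the anchors.
- For ranges bounded away from zero, $\omega(\delta)\le C\delta$.

These bounds give the three rates. In each case the right side of (10) tends to zero, which gives efficiency. ∎

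## APPENDIX E: PROOF OF THEOREM 5

For two poses, let $R=\|\mathbf f(\mathbf x)-\mathbf f(\mathbf x')\|_w/\varepsilon$. By the Neyman-Pearson lemma, the two error probabilities of any test between them sum to at least $2\Phi(-R/2)$. So, given disjoint neighborhoods of the poses, any estimator misses the correct one with probability at least $\Phi(-R/2)$ at one of them.

**Part (i).** By Remark 1 and $\ell>0$, either another pose has the same ranges, or $\mathbf J^o\mathbf u=\mathbf 0$ for a unit vector $\mathbf u$. In the first case let $\mathbf x_n$ be that pose, so that $R=0$. In the second let $\mathbf x_n=\mathbf x^o+2M\varepsilon\mathbf u$, so that $R=O(\varepsilon)$. For large $n$, the open balls of radius $M\varepsilon$ about the two poses are disjoint, and the claim follows.

**Part (ii): geometry.** At $t=0$ all ranges are at least $1/2$, so $\ell=\rho$.

Suppose that a change of pose displaces a tag by $v$. Comparing the anchors $\pm1$ bounds $|{\rm Re}\,v|$ by $C\|\mathbf q-\mathbf q^o\|_w$. The third anchor then bounds $b|{\rm Im}\,v|$ in the same way. The tags are at $t\pm\rho z$, and $|\theta-\theta^o|\le\frac\pi2|z-z^o|$. Hence $\kappa\ge cb$. At $\theta=0$, differentiating in ${\rm Im}\,t$ gives $\kappa\le2b$.

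**The bound on $\mathcal E$.** Put $\theta_0=M\sqrt{\varepsilon/\rho}$, where $M$ will depend only on $\Gamma_0$.

Suppose first that $\theta_0\le1$. Index the squared ranges by anchor and tag. For every $t$,
$$q_{1,\rho}-q_{1,-\rho}-q_{-1,\rho}+q_{-1,-\rho}=-8\rho\cos\theta.$$
Differentiating at $t=0$ gives $\|\mathbf J\mathbf u\|_w\ge c|\sin\theta|\,|u_1|$. Since $[\mathbf F^{-1}]_{11}=\max_{\mathbf u\ne\mathbf 0}u_1^2/\|\mathbf u\|_{\mathbf F}^2$, we obtain
$$\varsigma_{\pm\theta_0}\le\frac{C\varepsilon}{\rho\theta_0},\qquad\frac{\theta_0}{\varsigma_{\pm\theta_0}}\ge cM^2.$$
At both headings $\pm\theta_0$, therefore,
$$\mathbb P_\theta\{|\hat\theta-\theta|\ge\theta_0\}\le2\Phi(-cM^2)+2\mathcal E.$$

The tag positions at these two headings are mirror images in the real axis. Only the ranges to the third anchor differ, and their squares differ by $4b\rho\sin\theta_0$. Thus
$$R\le4b\rho\theta_0/\varepsilon\le4M/\sqrt{\Gamma_0}.$$
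The open arcs of radius $\theta_0$ about $\pm\theta_0$ are disjoint. The testing bound yields
$$2\mathcal E\ge\Phi(-2M/\sqrt{\Gamma_0})-2\Phi(-cM^2).$$
Fix $M$ so large that the right side is positive.

Suppose instead that $\theta_0>1$. The first column of $\mathbf J$ has entries of size at most one, so $[\mathbf F^{-1}]_{11}\ge1/F_{11}\ge\varepsilon^2$. Hence $\varsigma_\theta\ge\varepsilon/\rho>M^{-2}$. The normalized heading error never exceeds $\pi M^2$, which gives $\mathcal E\ge\Phi(-\pi M^2)$.

Let $p(\Gamma_0)$ be the smaller of the two lower bounds on $\mathcal E$. The final assertion follows from this bound and from (17) applied to half-spaces. ∎
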